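# Tight Bounds for Probabilistic Evaluation of Polytree Queries via Counting Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact query evaluation on tuple-independent databases of bounded treewidth, over a fixed arity-two signature. To every polytree conjunctive query $Q$, with self-joins allowed, we associate a computable integer $\rho(Q)$. After preprocessing $Q$, its probability on an instance $I$ with a tree decomposition of width $k$ can be computed with $O(\rho(Q)^{k+1}|I|)$ arithmetic operations. When $\rho(Q)\ge2$, no smaller base is possible under SETH. Under a nonuniform version of ETH, and with free preprocessing of the query, we determine exactly which classes of polytree queries are fixed-parameter tractable in the treewidth. For classes of one-way path queries, the same hypothesis yields a dichotomy governed by periods of words: evaluation takes polynomial time for every fixed treewidth, or does not even on trees. Last, we characterize unconditionally the classes of path queries that have polynomial-size deterministic tree automata for every treewidth. Some tractable classes have no such automata.

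## 1 Introduction

When the facts of a database are uncertain, the answer to a Boolean query is a probability. Computing it is called *probabilistic query evaluation* (PQE). This task is #P-hard for some fixed conjunctive queries, even when facts are independent [6].

Two kinds of restrictions make ordinary query evaluation easy: one can ask for tree-shaped queries, or for instances of bounded treewidth. Amarilli, Bourhis, Monet and Senellart [1] combined the two. They evaluate a Datalog fragment, which captures the acyclic conjunctive queries, in time $f(k)\cdot|Q|\cdot|I|$ on instances of treewidth $k$. For PQE, however, their bound is doubly exponential in the query, and they prove #P-hardness for the class of all path queries on instances of treewidth 1. They ask which classes escape this hardness by having small deterministic tree automata.

Hardness for a whole class says little about its members or its subclasses. This leads to our question: *What is the cost of PQE on treelike instances for each individual tree-shaped query?* We answer it for *polytree queries*, the conjunctive queries of arity two whose binary atoms form a tree.

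Our first contribution concerns one-way path queries, that is, words $w$. We define an elementary measure $\beta(w)$ from the periods of the prefixes and suffixes of $w$. If $\beta(w)=O(\log|w|)$ on a class, then PQE takes polynomial time for every fixed treewidth. For *every* other class, PQE is not in polynomial time even on trees, assuming nonuniform ETH. We also settle the automata question of [1] for path queries and treewidth at least 2. Small deterministic automata exist exactly when each word has a bounded period after boundedly many letters are deleted from one end. So the queries $R^nSR^n$ are tractable although they have no such automata.

Our second and main contribution is to find the optimal base of the exponent for every polytree query. We define an integer $\rho(Q)$ such that PQE takes time $\rho(Q)^k$ up to polynomial factors. If $\rho(Q)\ge2$, then time $(\rho(Q)-\varepsilon)^k$ is impossible under SETH. For instance, the optimal base for an unlabeled directed path with $n\ge2$ edges is $2n-1$.

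The reduction has size polynomial in $|Q|$ and $\rho(Q)$, so it also applies to arbitrary classes of queries. Assuming nonuniform ETH and allowing free preprocessing of the query, the bound $f(k)\cdot|Q|\cdot|I|$ of [1] extends to PQE on a class of polytree queries exactly when $\rho(Q)\le|Q|^{o(1)}$.

Our third contribution is the tool behind $\rho$. We compile each polytree query to a canonical structure with signed weights, its *counting dual*. The weighted number of homomorphisms from an instance to this structure is 0 if the query holds, and 1 otherwise.

**Outline.** Section 2 gives definitions and Section 3 reviews earlier work. We state the results on path queries in Section 4 and those on polytree queries in Section 5. Section 6 builds counting duals, and Section 7 uses them for lower bounds. Proofs that are omitted or sketched appear in full in the appendix.

## 2 Preliminaries

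We fix a signature $\sigma$ of unary and binary symbols. A *direction* is a binary symbol $R$ or its inverse $R^-$, where $R^-(u,v)$ stands for $R(v,u)$. An *instance* $I$ has a finite domain and $|I|$ facts. It is convenient to allow isolated elements and repeated facts, which do not change the problems below. Logarithms are in base 2, and $\mathbf 1[\cdot]$ denotes an indicator.

**Queries.** A *polytree query* $Q$ is a Boolean conjunctive query with $|Q|\ge1$ atoms whose binary atoms, read as undirected edges, form a tree on its variables. Thus $Q$ has no loops or parallel atoms, but it may have unary atoms and may repeat symbols. For a word $w=w_1\cdots w_n$ of binary symbols, the *path query* $Q_w$ asks for a directed walk labeled $w$.

**Treewidth and automata.** Instances come with a tree decomposition of width $k\ge1$. For fixed $k$, one can be computed in linear time [5]. As in [1], a *tree encoding* is a binary tree decomposition in which elements take names from a pool of size $2k+2$ and each node carries at most one fact. A bottom-up tree automaton *tests $Q$ for treewidth $k$* if it accepts exactly the width-$k$ encodings of instances that satisfy $Q$.

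**Probabilities and weights.** In PQE, each fact $F$ is kept independently with a given rational probability $\pi(F)$, and we must compute the probability of $Q$. We write $N$ for the bit size of the input instance, including its probabilities and decomposition. Bounds in terms of $|I|$ count arithmetic operations.

More generally, a *weighted instance* gives each fact two rational weights $(a_F,b_F)$, possibly negative. We set
$$Z(I)=\sum_{J\subseteq I,\ J\not\models Q}\ \prod_{F\notin J}a_F\prod_{F\in J}b_F .$$
The weights $(1-\pi(F),\pi(F))$ give the probability that $Q$ fails.

**Lemma 1.** *We can compute $Z(I)$ in polynomial time from $|I|+1$ calls to PQE on the same facts.*

*Proof.* Add $t$ to all weights. Then $Z$ becomes a polynomial of degree at most $|I|$ in $t$. Once $t$ makes all weights positive, its value is $\prod_F(a_F+b_F+2t)$ times a failure probability. Interpolate and evaluate at $t=0$. ∎

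**Hypotheses.** We use the strong exponential time hypothesis (SETH) through a result of Lampis [10, Theorem 2]. Under SETH, for all $B\ge2$ and $\varepsilon>0$, there is a $q$ such that constraint satisfaction problems (CSPs) with $m$ variables, domain size $B$ and arity $q$ cannot be solved in time $(B-\varepsilon)^m$ up to polynomial factors.

By *nonuniform ETH* we mean that, for some $\delta>0$ and all sufficiently large $d$, Boolean circuits that decide 3-SAT on $d$ variables have size at least $2^{\delta d}$. We use this form because our query classes may be sparse or undecidable.

## 3 Existing Bounds

### 3.1 Fixed Queries

Dalvi and Suciu [6] showed that PQE for a fixed union of conjunctive queries is either in polynomial time or #P-hard. On instances of bounded treewidth, every fixed monadic second-order query needs only linearly many arithmetic operations [2]. These results do not determine the best dependence on the treewidth.

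### 3.2 Queries as Part of the Input

After [1], Amarilli, Monet and Senellart [4] classified PQE for queries and instances ranging over paths, downward trees and polytrees, with or without labels. In particular, they used deterministic automata to show that unlabeled path queries are tractable on polytrees. Recently, Amarilli, Monet and Sagar [3] studied source-to-target paths and walks under length constraints. They give algorithms for the constraints "at least $\ell$" and "at most $\ell$" that are polynomial for each treewidth, and show that bounded treewidth does not always ensure tractability.

These works treat particular families of queries. We want bounds for each query, and hence for arbitrary classes with no closure assumption.

### 3.3 Homomorphism Counting

Nešetřil and Tardif [12] showed that each tree query has a *dual*: a structure to which an instance maps exactly when it violates the query. The number of these homomorphisms varies, so duals do not directly give probabilities. Our counting version uses the gluing algebras of Freedman, Lovász and Schrijver [9] and Lovász [11], with idempotence taking the place of their positivity assumption. Negative weights are also a known way to remove existential quantifiers in model counting [13], and Möbius cancellations are central to [6].

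Focke, Marx and Rzążewski [8] determined the optimal base for counting list homomorphisms to each fixed graph. Our main reduction follows their plan: build Boolean variables, connect them, and use them to read values from a larger domain. In our setting the target must first be found, its weights have signs, and no lists are given. The gadgets must also have size polynomial in the target.

## 4 Path Queries on Treelike Instances

We start with path queries, where the answer can be read off the word. A *period* of a nonempty word $x$ is an integer $1\le p\le|x|$ such that $x_i=x_{i+p}$ whenever both letters exist.

**Definition 2.** The *cost* of a nonempty word $x$ is the minimum of $p\log(1+\lceil|x|/p\rceil)$ over its periods $p$. The empty word has cost 0. The *aperiodicity* of $w$ is
$$\beta(w)=\min_{w=xyz}\bigl(\mathrm{cost}(x)+|y|+\mathrm{cost}(z)\bigr).$$

For example, $\beta(R^nSR^n)=O(\log n)$, whereas $\beta(SR^nS)=n+2$.

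**Theorem 3.** *Let $w$ be a word of length at least 2, given as input.*

*(a) PQE for $Q_w$ can be solved with $O(4^{(k+1)\beta(w)}|I|)$ operations, after preprocessing in time polynomial in $|w|$ and $2^{\beta(w)}$.*

*(b) Satisfiability of 3-CNFs with at most $\beta(w)/(16|\sigma|)$ variables reduces in polynomial time, by a Turing reduction, to PQE for $Q_w$ on instances of treewidth 1.*

**Corollary 4.** *Let $\mathcal W$ be any class of words. If $\beta(w)=O(\log|w|)$ on $\mathcal W$, then PQE for $\mathcal W$ is in polynomial time in combined complexity for every fixed treewidth. Otherwise, assuming nonuniform ETH, it is not in polynomial time even for treewidth 1.*

The lower bound rests on a pattern found in every word. Let $n=|w|$. For *positions* $1\le i,j\le n-1$, say that $i$ *meets* $j$ if $w$ is a factor of $w[1..i]\,w[j+1..n]$. A *$(p,\ell)$-ladder* is an interval of $p\ell\ge1$ positions within which:

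1. $i$ meets $j$ iff $i\ge j$ and $i\equiv j\pmod p$;
2. the letter $w_{j+1}$ depends only on $j\bmod p$.

Its residue classes modulo $p$ are called *chains*.

**Lemma 5.** *Every word $w$ of length at least 2 has a $(p,\ell)$-ladder with $p\log(1+\ell)\ge\beta(w)/8$.*

A ladder lets a single element store $p$ numbers between 0 and $\ell$ in its incoming paths, and test them with its outgoing paths.

**Deterministic automata.** The automata approach suggested in [1] applies to fewer classes. The next result needs no complexity assumption.

**Theorem 6.** *For any class $\mathcal W$ of nonempty words, the following are equivalent.*

*(a) For each fixed $k$, a deterministic automaton testing $Q_w$ for treewidth $k$ can be computed from $w\in\mathcal W$ in polynomial time.*

*(b) The queries $Q_w$ for $w\in\mathcal W$ are tested for treewidth 2 by deterministic automata with polynomially many states.*

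*(c) For some constant $c$, each $w\in\mathcal W$ has the form $xy$ or $yx$, where $|y|\le c$ and $x$ has a period at most $c$.*

The class $\{R^nSR^n\mid n\ge1\}$ violates (c), yet is tractable by Corollary 4.

## 5 Polytree Queries on Treelike Instances

For general polytree queries, we replace periods with an algebraic invariant.

A *representation* of $Q$ is a finite $\sigma$-structure $H$, whose elements we call *spins*, together with weights $\alpha:H\to\mathbb Q$ such that every instance $I$ satisfies
$$\mathbf 1[I\not\models Q]=\sum_{\varphi\in\mathrm{Hom}(I,H)}\ \prod_{v\in\mathrm{dom}(I)}\alpha(\varphi(v)).\tag{1}$$
We write $M_R$ for the adjacency matrix of a direction $R$ in $H$.

A *rooted instance* $A$ has a distinguished element. It defines a function $A^H$ on spins: $A^H(h)$ is the sum in (1), restricted to homomorphisms that send the root to $h$, with the weight of the root left out. A representation is *reduced* if its weights are nonzero and the functions $A^H$ separate its spins. Section 6 shows that there is exactly one reduced representation.

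**Definition 7.** The *counting dual* of $Q$ is its reduced representation $(H,\alpha)$. Two spins $h,h'$ are in the same *class* if, for every direction $R$, the vector $M_R(h,\cdot)-M_R(h',\cdot)$ is constant. The *base* $\rho(Q)$ is the number of classes.

Our main result is that this number is the optimal base of the exponent.

**Theorem 8.** *Let $Q$ be a polytree query and let $\rho=\rho(Q)$.*

*(a) After preprocessing $Q$, PQE can be solved with $O(\rho^{k+1}|I|)$ operations, where the constant depends only on $\sigma$.*

*(b) If $\rho\ge2$ and SETH holds, then PQE for the fixed query $Q$ cannot be solved in time $(\rho-\varepsilon)^kN^{O(1)}$ for any $\varepsilon>0$.*

We next turn to classes of queries. An algorithm works *after compilation* if it also receives a string that depends only on $Q$. Reading this string counts toward the running time, but computing it does not. Below, $f$ ranges over arbitrary functions, and exponents written $O(1)$ do not depend on $k$.

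**Theorem 9.** *Assume nonuniform ETH, and let $\mathcal Q$ be any class of polytree queries. After compilation, PQE for $\mathcal Q$ can be solved:*

*(a) in time $f(k)(|Q|N)^{O(1)}$ iff $\rho(Q)\le|Q|^{o(1)}$ on $\mathcal Q$, in which case $O(f(k)|Q||I|)$ operations suffice;*

*(b) in time $|Q|^{f(k)}N^{O(1)}$ iff $\rho(Q)\le|Q|^{O(1)}$ on $\mathcal Q$.*

**Example 10.** All three behaviors occur.

1. The complete binary tree of depth $d$, directed away from its root, with left edges $R$ and right edges $S$, has base at most $(d+1)^4$. These queries satisfy (a).
2. The path query $R^n$ has base $2n-1$. These queries satisfy (b) but not (a).
3. For $|w|\ge2$, the counting dual of $Q_w$ has between $2^{\beta(w)/8}$ and $4^{\beta(w)}$ spins. So the queries $SR^nS$ satisfy neither condition.

## 6 Compilation to Counting Duals

**Theorem 11.** *Every polytree query $Q$ has a reduced representation $(H,\alpha)$. It is computable and unique up to isomorphism, and no representation has fewer spins. Moreover:*

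*(i) Every function $A^H$ is 0/1-valued. The spins are separated by fewer than $|H|$ rooted instances, each with at most $|Q|$ facts and treewidth at most 2.*

*(ii) A spin is determined by its unary facts and its rows in the matrices $M_R$. Hence $\rho(Q)\le|H|\le4^{|\sigma|}\rho(Q)$.*

*(iii) The weights are integers of absolute value at most $2^{|H|}$.*

*Proof sketch.* Gluing rooted instances at their roots defines a commutative algebra generated by idempotents. The spins are its minimal idempotents. To prove (1), we cut one fact of $I$ and arrange copies of the remainder in a chain. The right-hand side of (1) is the trace of the transfer matrix of this chain. Since $Q$ is a tree of bounded diameter, this matrix is nilpotent if $I\models Q$, and otherwise has the single nonzero eigenvalue 1. ∎

Summing (1) over subinstances gives, for any representation and any weighted instance,
$$Z(I)=\sum_{\varphi:\mathrm{dom}(I)\to H}\ \prod_v\alpha(\varphi(v))\prod_{F\in I}\bigl(a_F+b_F\,\mathbf 1[\varphi(F)\in H]\bigr).\tag{2}$$
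Classes of spins make sense in any representation, and (2) can be evaluated over them.

**Proposition 12.** *Given a representation with $s$ spins, partitioned into its $r$ classes, we can compute $Z(I)$ with $O((s+r^{k+1})|I|)$ operations.*

To build representations explicitly, we use Möbius inversion.

**Lemma 13.** *Let $Q$ have only binary atoms. Let $L$ be a finite lattice, let $L_0\subseteq L$, and let $\delta_R:L\to L$ be a map for each direction $R$. Suppose that on every instance $I$ the equations*
$$\lambda(v)=\bigvee\{\delta_R(\lambda(v'))\mid R\text{ a direction},\ R(v,v')\in I\}$$
*have exactly one solution, and that $I\not\models Q$ iff all its values lie in $L_0$. Then $Q$ has a representation with at most $|L|^2$ spins, computable from these data in polynomial time.*

## 7 From Counting Duals to Lower Bounds

Proposition 12 treats each element as a variable with $\rho(Q)$ values. We show the converse: an element can simulate any such variable. We present a CSP as a list of forbidden partial assignments.

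**Theorem 14.** *Let $Q$ be a polytree query with $\rho(Q)\ge2$. There is a collection of gadgets, of total bit size polynomial in $|Q|$ and $\rho(Q)$, with the following property. Given these gadgets and a CSP with $m$ variables and domain size $\rho(Q)$, we can build in polynomial time a weighted instance $I$, with a tree decomposition of width at most $m+2$, such that $Z(I)$ is the number of solutions.*

*Proof sketch.* Signed weights let us restrict an element to two rows of some $M_R$, which turns it into a Boolean variable. The main step is to connect any two such variables by an invertible $2\times2$ matrix. If this were impossible, a multilinear polynomial describing the counting dual would factor. Then $Q$ would be a disjunction of two queries on disjoint proper subsets of its symbols, which is absurd. Once the Boolean variables are connected, they can test the class of any element. ∎

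Thus PQE is #P-hard when $\rho(Q)\ge2$. When $\rho(Q)=1$, Proposition 12 takes linearly many operations on all instances. So $\rho$ refines the dichotomy of [6] on polytree queries.

## 8 Conclusion

The counting dual determines the optimal base of PQE for each polytree query under SETH. Under nonuniform ETH, it also determines the classes for which the combined bound of [1] survives the addition of probabilities, after compilation.

Some limits remain. We do not cover unions, parallel atoms or higher arities. We give no efficient procedure to compute counting duals in general. Finally, Theorem 9 does not exclude algorithms whose exponent in the instance size grows with $k$. Corollary 4 excludes them for path queries, and we leave open whether this extends to all polytree queries.

## A Proofs for Section 4

Appendices A and B use the results of Sections 6 and 7, which are proved independently in Appendices C and D.

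### A.1 Proof of Lemma 5

Suppose that $i$ meets $j$, and that the occurrence of $w$ takes $s$ letters from $w[1..i]$. It straddles the junction, because both parts are shorter than $w$. Therefore:

> $(*)$ We have $j\le s\le i$. The number $i-s$ is 0 or a period of $w[1..i]$, and $s-j$ is 0 or a period of $w[j+1..n]$.

Conversely, $i$ meets $j$ whenever $i-j$ is 0 or a period of $w[1..i]$.

Let $B$ be the maximum of $p\log(1+\ell)$ over all ladders. A single position is a ladder, so $B\ge1$.

**Periodic ends.** Let $x$ be a prefix of $w$ with least period $p$, and suppose $|x|\ge3p$. Put $\ell=\lfloor|x|/p\rfloor-2$. We claim that the positions $p,\dots,p+p\ell-1$ form a $(p,\ell)$-ladder.

They all lie between $p$ and $|x|-p$. We only need to show that $p$ divides both $i-s$ and $s-j$ in $(*)$, as the other requirements follow from the periodicity of $x$. If $e=i-s>0$, then $w[1..i]$ has periods $p$ and $e$ and length at least $p+e$. If $e=s-j>0$, the same holds for $w[j+1..|x|]$.

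By the theorem of Fine and Wilf [7], a word of length at least $p+e$ with periods $p$ and $e$ has period $\gcd(p,e)$. Our factor covers every residue modulo $p$, so $x$ has this period too. Minimality of $p$ gives $p\mid e$, proving the claim.

As $1+\lceil|x|/p\rceil\le\ell+4\le(1+\ell)^3$, we obtain $\mathrm{cost}(x)\le3B$. The mirror argument applies to suffixes.

**The middle.** Let $P=\lfloor B\rfloor+1$. Let $x$ be the longest prefix, and $z$ the longest suffix, that has a period smaller than $P$. If $x$ is shorter than three times its least period, then $\mathrm{cost}(x)\le|x|\le3B$. So $\mathrm{cost}(x)\le3B$ in either case, and likewise for $z$.

Suppose that $P$ consecutive positions lie strictly between $|x|$ and $n-|z|$. Their prefixes and suffixes have no period smaller than $P$. By $(*)$, they form a $(P,1)$-ladder, contradicting $P>B$.

Hence at most $P$ letters separate $x$ from $z$. If they overlap, shorten $z$, which does not increase its cost. We get $\beta(w)\le6B+P\le8B$. ∎

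### A.2 Proof of Theorem 3 and Corollary 4

**Part (a).** Find an optimal factorization $w=xyz$, with optimal periods $p$ for $x$ and $q$ for $z$, by trying all choices. Let $m=|xy|$. Introduce markers $P_1,\dots,P_m$ for prefixes and $S_1,\dots,S_{n-m}$ for suffixes, indexed by length. Let $L$ consist of the sets of markers closed under the implications
$$P_i\Rightarrow P_{i-p}\quad(p<i\le|x|),\qquad S_j\Rightarrow S_{j-q}\quad(q<j\le|z|).$$
This is a lattice under union and intersection, and $|L|\le2^{\beta(w)}$. For each binary symbol $R$, put
$$\begin{aligned}\delta_{R^-}(\lambda)&=\{P_i\mid w_i=R,\text{ and }i=1\text{ or }P_{i-1}\in\lambda\},\\ \delta_R(\lambda)&=\{S_j\mid w_{n+1-j}=R,\text{ and }j=1\text{ or }S_{j-1}\in\lambda\}.\end{aligned}$$
By periodicity, these maps send $L$ to $L$.

By induction on lengths, the equations of Lemma 13 have exactly one solution: $\lambda(v)$ records which marked prefixes label a walk ending at $v$, and which marked suffixes label a walk starting at $v$. The query holds iff some $\lambda(v)$ contains both $P_m$ and $S_{n-m}$, where a marker of index 0 counts as present. Lemma 13 and Proposition 12 conclude.

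**Part (b).** Find a ladder as in Lemma 5 by exhaustive search over intervals and values of $p$. Keep $p'\ge p/|\sigma|$ chains that share the same letter $R=w_{j+1}$. Number the positions in each chain from 1 to $\ell$.

Create a central element $v$. For each kept chain $c$ and each $1\le t\le\ell$, attach a path into $v$ labeled by the prefix that ends at the $t$-th position of $c$. Its last fact has probability $1/(t+1)$, and the others are certain. Let $X_c$ be the largest $t$ whose path is complete, or 0 if there is none. The $X_c$ are independent and uniform on $\{0,\dots,\ell\}$.

Now choose a nonempty set $J$ of kept chains, and a number $1\le t_c\le\ell$ for each $c\in J$. The corresponding *probe* is a fact $R(v,v')$ with $v'$ fresh, together with certain paths leaving $v'$. There is one path for each $c\in J$, labeled $w[j+2..n]$, where $j$ is the $t_c$-th position of $c$. By the ladder property, a present probe creates no match exactly when
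$$\chi(X)=\prod_{c\in J}\mathbf 1[X_c<t_c]$$
equals 1.

A directed walk enters at most one probe, so for fixed $X$ the sum over probes factorizes. Giving $R(v,v')$ the weights $(1,\tau^{\pm1}-1)$ contributes the factor $\tau^{\pm\chi(X)}$.

Each $X_c$ can encode $\lfloor\log(1+\ell)\rfloor$ Boolean variables through a surjection onto their assignments. In total this gives at least $\beta(w)/(16|\sigma|)$ variables. Let $V(X)$ be the number of violated clauses of the given 3-CNF.

The function $V$ is a sum of polynomially many indicators, each fixing at most three of the $X_c$. Use $\mathbf 1[X_c=t]=\mathbf 1[X_c<t+1]-\mathbf 1[X_c<t]$ to write it as a constant plus a signed sum of polynomially many functions $\chi$. Add one probe for each term. Up to a known nonzero factor, we get $Z=\sum_X\tau^{V(X)}$.

The instance is a polytree. Using Lemma 1, evaluate this polynomial at enough positive integers $\tau$ and interpolate. Its constant term is nonzero iff the formula is satisfiable. ∎

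**Corollary 4.** The upper bound follows from (a). For the lower bound, suppose that $\beta(w)/\log|w|$ is unbounded on $\mathcal W$, and let $d=\lfloor\beta(w)/(16|\sigma|)\rfloor$. Hardwiring $w$ in (b) turns a polynomial-time algorithm into circuits of size $|w|^{O(1)}$ for 3-SAT on $d$ variables. Along a sequence of words with $d\to\infty$, this size is $2^{o(d)}$, contradicting nonuniform ETH. ∎

### A.3 Proof of Theorem 6

The implication from (a) to (b) is immediate.

**From (c) to (a).** By symmetry, let $w=xy$. Extend $x$ periodically to a left-infinite word, using a period at most $c$. Let $K$ be the language of words $x'y$ with $x'$ a finite suffix of that infinite word. Then $w\in K$, and every word of $K$ of length at least $n$ ends in $w$. So $Q_w$ holds iff some walk of length at least $n$ has its label in $K$.

A word automaton with at most $2c$ states recognizes $K$. Consider its product with the facts encoded below a node. The state of our tree automaton stores the node's bag and a table of longest walk lengths in this product, capped at $n$, with $-\infty$ when there is no walk. The table is indexed by the pairs consisting of a bag element and a word-automaton state. It has two extra indices, for starting anywhere in an initial state and ending anywhere in a final state.

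A walk splits at bag elements into walks within one child and uses of the node's own fact. So the table is computed from those of the children by iterating capped $(\max,+)$ products. There are $(n+2)^{O(k^2c^2)}$ states, and all transitions can be computed in polynomial time.

**From (b) to (c).** We use the usual distinguishing argument. Take instances that have width-2 encodings with the same root bag. If any two of them are distinguished by attaching paths to this bag, then the automaton reaches a different state on each.

Take a ladder from Lemma 5, and let $t\in\{0,\dots,\ell\}^p$. Define two rooted instances:

- $\mathrm{In}(t)$ has, for each chain $c$ with $t_c>0$, an incoming path labeled by the prefix ending at its $t_c$-th position.
- $\mathrm{Out}(t)$ has, for each chain $c$ with $t_c<\ell$, an outgoing path labeled by the suffix following its $(t_c+1)$-th position.

Writing $\oplus$ for gluing at the roots, we have
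$$\mathrm{In}(t)\oplus\mathrm{Out}(t')\not\models Q_w\iff t\le t'\text{ coordinatewise}.\tag{3}$$
So at least $2^{\beta(w)/8}$ states are needed, and (b) gives $\beta(w)\le C\log n$ for a constant $C$.

From now on, assume that $n$ is large, since finitely many words can be absorbed into the constant in (c). One end of an optimal factorization has length at least $n/3$; by symmetry, let it be the prefix. Its chosen period $p$ satisfies $p\le C\log n$ and $p\log(n/3p)\le C\log n$. Hence $p\le2C$.

Write $w=xy$, where $x$ is the longest prefix with period $p$. Fix a constant $m\ge1$ and suppose $|y|\ge m$. We show that $\binom{\lfloor\sqrt n\rfloor}{m}$ states are needed. For large enough $m$ this contradicts (b), so $|y|$ is bounded.

For $0\le s,s'<\lfloor\sqrt n\rfloor$ and $1\le t,t'\le m$, consider
$$W=w[1..s'p]\cdot w[sp+1..|x|+t]\cdot w[|x|+t'+1..n].$$
If $(s,t)=(s',t')$, then $W=w$. We claim that $W$ contains $w$ only if $s\le s'$ and $t\ge t'$.

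Call an index a *break* if its letter differs from the one $p$ places earlier. The first break of $w$ is $|x|+1$. The first break of $W$ is $b+1$, where $b=|x|+(s'-s)p$. An occurrence of $w$ at offset $o$ satisfies
$$0\le o\le|W|-n=(s'-s)p+t-t'.$$
Thus $o=O(\sqrt n)$, and $o+p\le b$. The two first breaks must therefore coincide, so $o=(s'-s)p$. The displayed inequalities now prove the claim.

For each sequence $0\le s_1<\dots<s_m<\lfloor\sqrt n\rfloor$, form an instance with $m$ internally disjoint paths from $u$ to $v$. Path $t$ is labeled $w[s_tp+1..|x|+t]$. This instance has a width-2 encoding with root bag $\{u,v\}$.

Take two distinct sequences, say with $s_t<\tilde s_t$. Attach a path labeled $w[1..s_tp]$ into $u$, and a path labeled $w[|x|+t+1..n]$ out of $v$. The first instance now satisfies $Q_w$. By the claim, the second would need an index $j\ge t$ with $\tilde s_j\le s_t$, and there is none. ∎

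## B Proofs for Section 5

**Proof of Theorem 8.** Part (a) follows from Theorem 11(ii) and Proposition 12. For (b), apply Theorem 14 and Lemma 1 to a CSP of any fixed arity, with $m$ variables and domain size $\rho$. The assumed algorithm would solve it in time $(\rho-\varepsilon)^{m+2}$ up to polynomial factors. This contradicts Lampis's theorem. ∎

**Proof of Theorem 9.** The upper bounds follow from Theorem 8(a). The compiled string and all intermediate numbers have bit size polynomial in $\rho(Q)$ and $N$, by Theorem 11. In case (a), for each $k$, only finitely many queries of $\mathcal Q$ satisfy $\rho(Q)^{k+1}>|Q|$.

For the lower bounds, suppose that the running time is $f(k)|Q|^{e(k)}N^{O(1)}$, where $e$ is constant in case (a). Fix $m$, take $Q\in\mathcal Q$ with $\rho=\rho(Q)$ large, and put $d=m\lfloor\log\rho\rfloor$.

Split the variables of a 3-CNF on $d$ variables into $m$ equal blocks. Map a domain of size $\rho$ onto the assignments of each block. Each clause becomes at most $\rho^3$ forbidden partial assignments, so the resulting CSP has size at most $\rho^4$ when $\rho$ is large.

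Hardwire the compiled string and the gadgets. Theorem 14 and Lemma 1 then give circuits for 3-SAT on $d$ variables of size
$$\bigl(f(m+2)\,|Q|^{e(m+2)+1}\rho\bigr)^{O(1)},$$
where the outer exponent does not depend on $m$.

If the condition in (a) fails, then $\rho\ge|Q|^\varepsilon$ for some $\varepsilon>0$ and infinitely many $Q$. If the condition in (b) fails, then $\rho\ge|Q|^{e(m+2)+1}$ for infinitely many $Q$. In either case, infinitely many of these circuits have size at most $\rho^C$, with $C$ independent of $m$. For $m>2C/\delta$, we have $\rho^C<\rho^{\delta m/2}\le2^{\delta d}$, contradicting nonuniform ETH. ∎

**Details for Example 10.** We use Lemma 13, with all unspecified maps equal to the least element.

For binary trees, take $L=\{0,\dots,d\}^2$ and $L_0=L\setminus\{(d,d)\}$. Put $\delta_R(i,j)=(1+\min(i,j,d-1),0)$, and define $\delta_S$ symmetrically. By induction on $t\ge1$, the first coordinate of $\lambda(v)$ is at least $t$ iff the tree of depth $t-1$ matches at an $R$-successor of $v$. The second coordinate is determined likewise. So Lemma 13 applies.

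For $R^n$, take $L=\{0,\dots,n\}$, $L_0=L\setminus\{n\}$ and $\delta_R(t)=\min(t+1,n)$. The construction in Appendix C.3 has $2n-1$ spins of nonzero weight, namely the pairs $(s,t)$ with $0\le s\le t<n$ and $t-s\le1$. There is an $R$-fact from $(s,t)$ to $(s',t')$ iff $t'<s$.

An outgoing path of length $i$ defines the function $\mathbf 1[i\le s]$, and an incoming one defines $\mathbf 1[t+i<n]$. So the representation is reduced. The rows of $M_R$ and $M_{R^-}$ determine $s$ and $t$, and no row is all ones. Hence each class is a single spin.

For $Q_w$, the upper bound comes from Appendix A.2. The matrix of failure indicators in (3) is triangular with a nonzero diagonal, so it has rank $(1+\ell)^p$. By (1), its rank is at most $|H|$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 11

Let $n=|Q|$. Write $A\oplus B$ for gluing at the roots, and $\bullet$ for the rooted instance with one element and no facts. Define
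$$\langle A,B\rangle=\mathbf 1[A\oplus B\not\models Q],$$
and extend $\oplus$ and this form bilinearly to formal rational combinations.

The radical of the form is an ideal, because $\langle A\oplus C,B\rangle=\langle A,C\oplus B\rangle$. Let $\mathcal A$ be the quotient algebra, and let $[A]$ be the image of $A$. There are root-preserving homomorphisms in both directions between $A\oplus A$ and $A$, so $[A]$ is idempotent.

**Spins.** A *fragment* is obtained from a subset of the atoms of $Q$ by merging some of their variables, possibly none, into a new root. Deleting the root leaves a forest, so fragments have treewidth at most 2.

Each $[A]$ is the product of the $[P]$ over all fragments $P$ that have a root-preserving homomorphism to $A$. Indeed, the gluing of these fragments maps to $A$. Conversely, given a match of $Q$ in $A\oplus B$, take the atoms sent to $A$ and merge their variables that are sent to the root. This gives a fragment $P$ that maps to $A$ and satisfies $P\oplus B\models Q$.

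Thus $\mathcal A$ is generated by finitely many commuting idempotents. It is therefore the algebra $\mathbb Q^H$ of functions on a finite set $H$. Every $[A]$ is 0/1-valued, and the fragments separate $H$. Choosing them greedily, fewer than $|H|$ suffice.

Define $\alpha$ by $\langle x,\bullet\rangle=\sum_h\alpha(h)x(h)$. Then $\langle x,y\rangle=\sum_h\alpha(h)x(h)y(h)$. Nondegeneracy gives $\alpha(h)\ne0$, and $\langle\bullet,\bullet\rangle=1$ gives $\sum_h\alpha(h)=1$. The indicator of a spin is a product of fewer than $|H|$ factors $[P]$ or $1-[P]$. Expanding this product proves (iii).

**Relations.** Interpret a unary symbol by the function $[A]$, where $A$ has just that fact on its root.

For a direction $R$, let $R\cdot A$ be $A$ with a new root and an $R$-fact from the new root to the old one. Since $\langle R\cdot A,B\rangle=\langle A,R^-\cdot B\rangle$, this operation induces a linear map on $\mathcal A$. Define $M_R$ by
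$$[R\cdot A](h)=\sum_{h'}M_R(h,h')\,\alpha(h')\,[A](h').$$
The same identity gives $M_{R^-}=M_R^{\mathsf T}$.

**Claim.** *Let $I$ have only binary facts, and obtain $I^*$ by gluing a rooted instance $A_v$ to each element $v$. Then*
$$\mathbf 1[I^*\not\models Q]=\sum_{\varphi:\mathrm{dom}(I)\to H}\ \prod_v\alpha(\varphi(v))\,[A_v](\varphi(v))\prod_{R(u,v)\in I}M_R(\varphi(u),\varphi(v)).\tag{4}$$

We use induction on the number of facts of $I$, for all choices of the $A_v$ at once. If there are no facts, both sides equal $\prod_v\langle A_v,\bullet\rangle$, because $Q$ is connected.

Otherwise, choose a fact $e=R(u,v)$, possibly with $u=v$. Let $B$ be $I^*$ without $e$. For a rooted instance $A$, let $T(A)$ be $B$ with $R\cdot A$ glued at $u$, rooted at $v$. Let $\omega(\varphi)$ be the summand of (4) without the factor of $e$, and define the matrix
$$X(h,h')=\frac{\alpha(h')}{\alpha(h)}\sum_{\varphi:\ \varphi(v)=h}\omega(\varphi)\,M_R(\varphi(u),h').$$
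The induction hypothesis gives $\langle T(A),C\rangle=\langle X[A],[C]\rangle$ for all $C$. Hence $[T(A)]=X[A]$. The right-hand side of (4) is the trace of $X$.

The instance $T^j(A)$ is a chain of $j$ copies of $B$ followed by $A$, linked by copies of $e$. We distinguish two cases.

*Suppose $I^*\models Q$.* Fix a match. Since $Q$ is a tree, we can assign levels in $\{1,\dots,n+1\}$ to its variables so that the level increases by one along atoms sent to $e$, and stays the same along all other atoms. This lifts the match to $T^{n+1}(A)$ for every $A$. So $X^{n+1}=0$, and the trace is 0.

*Suppose $I^*\not\models Q$.* Each $T^j(\bullet)$ maps to $I^*$ and thus violates $Q$. In particular, $y=[T^{n+1}(\bullet)]$ is nonzero.

Consider any $A$. If $T^{n+1}(A)$ satisfies $Q$, then its image in $\mathcal A$ is 0. Otherwise, every match in $T^{n+1}(A)\oplus C$ uses a fact of $C$. Being connected with at most $n$ atoms, it cannot reach $A$. So $[T^{n+1}(A)]=y$.

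It follows that $X^{n+1}$ has rank one. Taking $A=T(\bullet)$ also gives $Xy=y$. Counted with multiplicity, the eigenvalues of $X$ are therefore $1,0,\dots,0$, and the trace is 1. This proves the claim.

**The representation.** Apply (4) to two elements joined by one copy of a fact, and then by two copies. The left-hand sides agree, and the functions $[A]$ span $\mathbb Q^H$. So every entry of $M_R$ equals its square, and $M_R$ defines a relation on $H$.

Now (4) gives (1), by placing the unary facts in the $A_v$. Gluing an arbitrary further instance at the root of $A$ shows that $A^H=[A]$. So the representation is reduced, and (i) holds. It is computable by linear algebra on the finitely many gluings of distinct fragments.

Suppose that $h,h'$ have the same unary facts and the same rows in every direction. They also have the same loops, since $M_R(h,h)=M_R(h',h)=M_R(h',h')$. Hence $A^H(h)=A^H(h')$ for all $A$, so $h=h'$. Within a class, each direction offers at most two rows and each unary symbol at most two values. This proves (ii).

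**Uniqueness.** Any representation $(H',\alpha')$ satisfies
$$\langle A,B\rangle=\sum_{h\in H'}\alpha'(h)A^{H'}(h)B^{H'}(h).$$
Hence $|H|=\dim\mathcal A\le|H'|$.

If the representation is reduced, the functions $A^{H'}$ span a unital algebra that separates points. This algebra is all of $\mathbb Q^{H'}$, and the form is nondegenerate on it. So $[A]\mapsto A^{H'}$ is an algebra isomorphism, given by a bijection of spins. It preserves the form, the unary facts and the operations $A\mapsto R\cdot A$. It therefore preserves the weights and the relations. ∎

### C.2 Proof of Proposition 12

Consider the factor in (2) of a fact $R(u,v)$ with $u\ne v$. We write it as a function of one spin times a function of the two classes.

Two distinct 0/1 vectors have a constant difference only if one is all zeros and the other all ones. So the factor already depends only on the classes, unless $M_R$ has both constant rows or both constant columns.

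Suppose that it has both constant rows; the other case is symmetric. Then it has no constant column. When the row of $\varphi(u)$ is constant, assign the factor to the function of $\varphi(u)$. Otherwise, assign it to the function of the classes. In each case set the other function to 1.

Unary facts and loops also depend on a single spin. For each element, multiply all its single-spin factors and sum over each class. What remains is a sum over maps from $\mathrm{dom}(I)$ to the $r$ classes.

Discard isolated elements and eliminate the others along the tree decomposition. There are $O(|I|)$ original or intermediate factors, and each is multiplied once into a table with at most $r^{k+1}$ entries. ∎

### C.3 Proof of Lemma 13

The spins are the pairs $(s,t)$ with $s\le t$ and $t\in L_0$. The weight of $(s,t)$ is the Möbius function $\mu(s,t)$ of $L$. There is an $R$-fact from $(s,t)$ to $(s',t')$ iff $\delta_R(t')\le s$ and $\delta_{R^-}(t)\le s'$. Unary symbols hold everywhere.

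Fix the second components $\lambda(v)$ of all elements, and let $D_v$ be the right-hand side of the equation at $v$. A choice of first components $s_v$ gives a homomorphism iff $D_v\le s_v\le\lambda(v)$ for all $v$. Since
$$\sum_{D_v\le s\le\lambda(v)}\mu(s,\lambda(v))=\mathbf 1[D_v=\lambda(v)],$$
the sum in (1) counts the solutions with values in $L_0$. ∎

## D Proof of Theorem 14

Symbols that do not occur in $Q$ hold everywhere in its counting dual $(H,\alpha)$. So we may assume that every symbol of $\sigma$ occurs in $Q$. Below, *small* means polynomial in $|Q|$ and $|H|$, or equivalently in $|Q|$ and $\rho(Q)$.

A *gadget* is a weighted instance with some terminal elements. It *realizes* the function of the terminal spins obtained from (2) by summing over the other elements and leaving out the weights $\alpha$ of the terminals. Gluing gadgets at their terminals multiplies these functions.

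### D.1 Functions of One Port

The *ports* are the directions and the unary symbols. For a direction $S$, let $c_S(h)$ be the row $M_S(h,\cdot)$. For a unary symbol $S$, let $c_S(h)\in\{0,1\}$ be its truth value at $h$. Let $C_S$ be the range of $c_S$. By Theorem 11(ii), a spin is determined by its port values.

Glue the separating instances of Theorem 11(i), and treat the weights of their facts as indeterminates. This gadget realizes a function $\psi$ whose values are polynomials of small degree. The weights $(1,0)$ and $(0,1)$ specialize $\psi$ to any product of the separating functions, and these products span $\mathbb Q^H$.

Thus every nonzero linear form in $\psi$ is a nonzero polynomial. We can therefore fix small integer weights such that:

- The sum of $\alpha\psi$ is nonzero over $H$, over every class, and over every set $\{h\mid c_R(h)=c\}$ with $c\in C_R$.
- For each direction $R$, the function $\nu_R(h)=\sum_{h'}M_R(h,h')\alpha(h')\psi(h')$ takes different values on different rows.

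A fact $R(v,v')$ with suitable weights, where $v'$ is fresh and carries the gadget for $\psi$, realizes any affine function of $\nu_R$ at $v$. For a unary port $S$, put $\nu_S=c_S$; the fact $S(v)$ realizes any affine function of $\nu_S$. So, for every port $S$, we can realize any product of affine functions of $\nu_S$.

### D.2 Boolean Variables

A *type* is a direction $R$ together with two rows $c_0,c_1\in C_R$ whose difference is not constant.

A *bit* of this type is an element $\eta$ that carries $\psi$ and a product of affine functions of $\nu_R$. We choose the product to vanish on all other rows, and to give the spins with row $c_i$ total weight 1, for $i=0,1$. We attach further facts to $\eta$ only in direction $R$.

Summing over the spin of $\eta$ then amounts to summing over a value in $\{0,1\}$. One more affine function of $\nu_R$ gives these two values any weights we wish.

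Two types are *linked* if some gadget between bits of these types realizes an invertible $2\times2$ matrix. This relation is symmetric, and it is transitive because joining gadgets in series multiplies their matrices.

Let $c_0,c_1$ be the $R$-rows of spins $h_0,h_1$. Choose $h'_0,h'_1$ at which $c_0-c_1$ takes different values. The $R^-$-rows of $h'_0,h'_1$ then form a type, which we call a *partner*. An $R$-fact with weights $(1,1)$ between bits of these two types realizes
$$E=\bigl(2^{M_R(h_i,h'_j)}\bigr)_{i,j\in\{0,1\}}.$$
This matrix is invertible and has positive entries.

The matrix $E\,\mathrm{diag}(E_{11}^2,-E_{10}^2)\,E^{\mathsf T}$ has a zero at position $(1,1)$, and its other entries are nonzero. After rescaling, and by the symmetric construction, we can realize both
$$K=\begin{pmatrix}1&1\\1&0\end{pmatrix}\quad\text{and}\quad K'=\begin{pmatrix}0&1\\1&1\end{pmatrix}$$
between two bits of the same type.

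Now $KK'=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. By Gaussian elimination, every rational $2\times2$ matrix is a product of boundedly many copies of this matrix, its transpose, and diagonal matrices. Hence *every rational $2\times2$ matrix can be realized between linked types*.

### D.3 All Types Are Linked

**One symbol.** Consider two types of direction $R$ that share a row, say $\{c,c'\}$ and $\{c,c''\}$. If $c'-c''$ is constant, they have the same partners.

Otherwise, the three differences $c-c'$, $c'-c''$ and $c''-c$ are nonconstant and sum to zero. Any two columns on which one difference takes distinct values also have this property for a second difference. So each of the three types shares a partner with another, and all three are linked.

Every type contains a nonconstant row, and any two distinct nonconstant rows form a type. Hence all types of direction $R$ are linked to each other and, through partners, to all types of direction $R^-$.

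Call a binary symbol, and its two directions, *active* if they have types. If $R$ is inactive, then all rows of $M_R$ are equal or all are constant. In either case, one of the ports $R,R^-$ has only one value.

**Two symbols.** Introduce a block of indeterminates $x_S=(x_{S,c})_{c\in C_S}$ for each port, and put
$$W=\sum_{h\in H}\alpha(h)\prod_Sx_{S,c_S(h)}.$$
Different spins give different monomials. The polynomial is homogeneous of degree one in each block. So its irreducible factors over $\mathbb Q$ partition the ports into *groups*.

Let $R\ne S$ be active directions in the same group. Write $W=x_R^{\mathsf T}Bx_S$, where the entries of $B$ are polynomials in the other blocks. The matrix $B$ has no zero row or column. Its rank over the field of rational functions is at least two. Otherwise, Gauss's lemma would split the irreducible factor that contains $x_R$ and $x_S$.

Choose nonconstant rows $c\in C_R$ and $d\in C_S$. The entry $B(c,d)$ belongs to a nonzero $2\times2$ minor. If the entry is nonzero, this follows from the rank bound. If it is zero, use a nonzero entry in its row and one in its column. Let the minor have rows $c,c'$ and columns $d,d'$. Both pairs are types.

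Create an element $v$. For each other port $T$, attach a product of $|C_T|$ affine functions of $\nu_T$. This substitutes numbers for the block $x_T$. Over $\mathbb C$, such products give every function on $C_T$. So the minor remains a nonzero polynomial in their coefficients, and we can choose small integer coefficients for which it does not vanish.

Also attach to $v$ the indicators of $c_R\in\{c,c'\}$ and of $c_S\in\{d,d'\}$. Join $v$ by an $R$-fact to a bit of a partner type of $\{c,c'\}$, and by an $S$-fact to a bit of a partner type of $\{d,d'\}$. Give both facts weights $(1,1)$. The resulting matrix is a product of three invertible matrices. So the types of $R$ and $S$ are linked.

**All symbols.** Suppose that some types are not linked. Choose a maximal set of active symbols whose types are linked, and let $\Gamma$ be the union of the groups that contain their directions. By the previous step, $\Gamma$ contains no direction of any other active symbol.

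A port with one value forms a group by itself. A unary or inactive symbol has at most one port with several values. Let $\sigma_1$ consist of the symbols that have a port in $\Gamma$, and let $\sigma_2$ consist of the others. Both sets are nonempty, and $W=W_1W_2$, where $W_i$ involves only ports of $\sigma_i$.

Comparing monomials gives $H=H_1\times H_2$ and $\alpha(h_1,h_2)=\alpha_1(h_1)\alpha_2(h_2)$, where the relations of $\sigma_i$ depend only on coordinate $i$. Since $\alpha$ sums to 1, we can normalize each $\alpha_i$ to sum to 1. Then (1) yields
$$\mathbf 1[I\not\models Q]=\mathbf 1[I|_{\sigma_1}\not\models Q]\cdot\mathbf 1[I|_{\sigma_2}\not\models Q].$$
Take $I$ to be $Q$ itself, viewed as an instance. The left-hand side is 0. The right-hand side is 1, because each restriction lacks a symbol of $Q$. This contradiction shows that all types are linked.

Each link uses $O(|\sigma|)$ of the steps above. By Theorem 11(iii), all numbers involved have small bit size, and hence so do the gadgets.

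### D.4 Testing Classes and Encoding Constraints

Since $\rho(Q)\ge2$, there is a type; fix one. For each class $\gamma$, we build a *test* between an element $v$ and a bit $\eta$ of this type. It realizes 1 when $\eta=0$, and $\mathbf 1[\varphi(v)\in\gamma]$ when $\eta=1$.

For each class $\gamma'\ne\gamma$, Definition 7 gives a direction $R$ and spins $h_0,h_1$ such that
$$\theta(h)=2^{M_R(h,h_1)-M_R(h,h_0)}$$
takes different values on $\gamma$ and $\gamma'$. This function is constant on each class, and the $R^-$-rows of $h_0,h_1$ form a type.

Join $v$ to a bit $\xi$ of that type by an $R$-fact with weights $(1,1)$. Join $v$ also to a second such bit, forced to 0, by an $R$-fact with weights $(1,-\tfrac12)$. Together these facts contribute $\theta(\varphi(v))^\xi$.

Choose $s,t$ so that $s+t\theta$ equals 1 on $\gamma$ and 0 on $\gamma'$. Link $\eta$ to $\xi$ by the matrix $\left(\begin{smallmatrix}1&0\\s&t\end{smallmatrix}\right)$. The result is 1 when $\eta=0$, and $s+t\theta(\varphi(v))$ when $\eta=1$. The product over all $\gamma'\ne\gamma$ is the required test.

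Now identify the domain of the CSP with the set of classes. For each variable, create an element that carries $\psi$. Each class $\gamma$ then has a nonzero total weight $z_\gamma$. For each $\gamma$, attach a test whose bit is fresh and has weights $(1,z_\gamma^{-1}-1)$. This makes the total weight of every class equal to 1.

For each forbidden partial assignment, create a bit with weights $(1,-1)$. Join it by the appropriate tests to the variables of that assignment. Summing over this bit gives 0 if the forbidden assignment occurs, and 1 otherwise. By (2), $Z(I)$ is the number of solutions.

Finally, delete the $m$ variable elements. What remains consists of forests and of instances of treewidth at most 2, glued at single elements in a tree pattern. It has treewidth at most 2. Adding the variable elements to every bag gives a decomposition of width at most $m+2$. ∎
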